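# Optimal Bayes Risk for Greedy Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider estimating a population average, such as a test error, a failure probability or a normalizing constant, from $N$ sequentially chosen observations. A standard Bayesian strategy takes the observation that minimizes the expected posterior variance one step ahead. For nonlinear targets under Gaussian process (GP) priors, its rate of convergence and its advantage over non-sequential designs have remained open. We prove that its Bayes risk never exceeds that of Monte Carlo, for any prior, likelihood and budget. Under GP priors, we show that it is asymptotically optimal among all sequential algorithms, including the leading constant. This holds for logistic classification with any universal kernel, and for Gaussian regression with Matérn kernels of any smoothness in any dimension. Non-sequential designs can lose an arbitrarily large factor. The regression result rests on a new inequality between a posterior kernel and its square, valid for arbitrary designs.

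## 1 Introduction

Many learning problems ask for one number rather than a whole function. Examples include the risk of a trained model (Sawade et al., 2010), the proportion of a class (Garnett et al., 2012), the probability that a system fails (Bect et al., 2012), and the evidence of a model (Osborne et al., 2012). Each is an average over inputs. When observations are expensive, one would like to place them where they say most about this average.

We study the Bayesian version of the problem. An algorithm makes $N$ observations, choosing each location after seeing the earlier outcomes, and reports an estimate of the average $Q$. Its *Bayes risk* is its mean squared error under the prior.

The optimal algorithm solves a dynamic program over posterior distributions, which is generally intractable. The usual substitute looks one step ahead and maximizes the expected decrease in the posterior variance of $Q$. We call it Greedy Variance Reduction (GVR). It belongs to the family of stepwise uncertainty reduction (SUR) strategies.

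Bect, Bachoc and Ginsbourger (2019) proved that several SUR strategies are consistent, including GVR for the volume of an excursion set. They pointed out that space-filling designs are consistent too, so consistency gives no reason to prefer a sequential design. They left convergence rates as an open problem. We address it for GVR and population averages, and determine how much is lost asymptotically by looking only one step ahead.

### 1.1 Main Results

We begin with two variance inequalities. Proposition 1 bounds the posterior variance of an average by the gains from single observations. Proposition 2 shows that, where the posterior variance is small, the square of a Matérn posterior kernel is dominated by a small multiple of the kernel itself.

The first inequality gives a Bayes risk of at most $V/N$, the risk of Monte Carlo, in every Bayesian model (Theorem 1). In particular, the excursion volume criterion of Bect et al. (2019) has risk at most $1/(4N)$ with exact evaluations, for every GP prior. Up to a factor of four, no algorithm has a better guarantee over all priors.

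For GP models with noisy observations, we then identify an explicit constant $C_{\rm seq}$. No sequential algorithm has risk below $(C_{\rm seq}-o(1))/N$, even if it knows $N$ (Theorem 2). GVR attains this constant (Theorem 3), with no forced exploration and no condition relating smoothness to dimension.

Non-sequential designs obey a larger lower bound. For normalizing constants, their risk exceeds that of GVR by a factor that can be exponential in the prior variance (Corollary 1).

### 1.2 Literature Review

When the target is a linear functional of a GP and the observations are Gaussian, GVR is sequential Bayesian quadrature (Huszár and Duvenaud, 2012). Its design then ignores the observed values, and $O(1/N)$ bounds follow from Frank–Wolfe arguments (Bach et al., 2012; Pronzato, 2023).

For nonlinear integrands, Kanagawa and Hennig (2019) analyze noise-free rules that maximize a weighted pointwise variance. Their bounds do not improve on non-adaptive designs. Cai and Scarlett (2024) give worst-case bounds for normalizing constants using a two-batch algorithm. Recent analyses of related rules concern weighted prediction error (Qing et al., 2026) or optimization regret (Takeno, 2026).

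In finite-dimensional models, asymptotic optimality of greedy designs has a long history (Wynn, 1970; Paninski, 2005). Adaptive stratified sampling attains the variance of the Neyman allocation by estimating that allocation explicitly (Étoré and Jourdain, 2010; Carpentier et al., 2015). General guarantees for greedy policies often rely on adaptive submodularity (Golovin and Krause, 2011), which fails here (Remark 2).

### 1.3 Organization

§2 sets out the problem and the assumptions. §3 states the variance inequalities, and §4 applies them to GVR. §5 discusses limitations. The proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

An unknown parameter $\theta$ is drawn from a prior. Given $\theta$ and the past, an observation at $x\in\mathcal X$ has law $P_\theta(\cdot\mid x)$. All spaces are standard Borel. An algorithm selects $x_{n+1}$ from the history $\mathcal F_n$, which is generated by $x_1,y_1,\dots,x_n,y_n$ and possibly an independent random seed. A subscript $n$ on an expectation, variance or covariance means conditioning on $\mathcal F_n$. We write $Y_x$ for a fresh observation at $x$.

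Fix a probability measure $\rho$ on $\mathcal X$ and a measurable function $h$ with $\int\mathbb E\,h(x,Y_x)^2\rho(dx)<\infty$. The target is
$$Q=\int \mathbb E[h(x,Y_x)\mid\theta]\,\rho(dx). \tag{1}$$
We use the notation
$$v_n=\operatorname{Var}_n(Q),\qquad s_n^2(x)=\operatorname{Var}_n\big(h(x,Y_x)\big),\qquad G_n(x)=\operatorname{Var}_n\big(\mathbb E_n[Q\mid Y_x]\big).$$
By the law of total variance, the *gain* $G_n(x)$ is the expected decrease in $v_n$ from observing at $x$.

The Bayes risk of an algorithm $\mathcal A$ is
$$R_N^{\mathcal A}=\mathbb E(Q-\mathbb E_NQ)^2=\mathbb E\,v_N .$$
Let $R_N^{\rm seq}$ be its infimum over all algorithms. Let $R_N^{\rm fix}$ be its infimum over algorithms that choose $x_1,\dots,x_N$, possibly at random, before observing anything.

### 2.1 Gaussian Process Models

In a GP model, $\theta$ is a Gaussian process $f$ with kernel $k$. We consider two likelihoods, and write $I(t)$ for the Fisher information about $t=f(x)$.

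- **Regression.** $Y_x=f(x)+\epsilon$, where $\epsilon\sim\mathcal N(0,\lambda^2)$ and $\lambda>0$. Here $I(t)=\lambda^{-2}$.
- **Classification.** $Y_x$ is Bernoulli with mean $p(f(x))$, where $p(t)=1/(1+e^{-t})$. Here $I(t)=p(t)(1-p(t))$.

In regression, the posterior is a GP with mean $\mu_n$ and kernel
$$k_n(x,z)=k(x,z)-k(X_n,x)^\top(K_n+\lambda^2\mathrm{Id})^{-1}k(X_n,z),$$
where $k(X_n,x)=[k(x_i,x)]_{i\le n}$ and $K_n=[k(x_i,x_j)]_{i,j\le n}$. We set $\sigma_n^2(x)=k_n(x,x)$.

### 2.2 RKHSs and the Order on Kernels

Let $\mathcal H_\kappa$ be the reproducing kernel Hilbert space (RKHS) of a positive semidefinite kernel $\kappa$, with norm $\|\cdot\|_\kappa$. Write $\kappa\preceq\kappa'$ if $\kappa'-\kappa$ is positive semidefinite. Products of kernels are pointwise. We use two facts from Aronszajn (1950).

- **Inclusion.** $\kappa\preceq c\kappa'$ if and only if every $F\in\mathcal H_\kappa$ lies in $\mathcal H_{\kappa'}$ and satisfies $\|F\|_{\kappa'}^2\le c\|F\|_\kappa^2$.
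- **Products.** Multiplication by a positive semidefinite kernel preserves $\preceq$.

The posterior kernel has the same RKHS as $k$, with norm
$$\|F\|_{k_n}^2=\|F\|_k^2+\lambda^{-2}\sum_{i\le n}F(x_i)^2. \tag{2}$$
To check this, put $a=(K_n+\lambda^2\mathrm{Id})^{-1}k(X_n,x)$. Then $k_n(\cdot,x)=k(\cdot,x)-\sum_ia_ik(\cdot,x_i)$ and $k_n(x_i,x)=\lambda^2a_i$, which gives the reproducing property. For $F=k_n(\cdot,x)$, identity (2) is the decomposition of $\sigma_n^2(x)$ into a worst-case prediction error and a noise term from Vakili et al. (2021, Proposition 1).

A stationary kernel $k(x,z)=\int S(\zeta)e^{2\pi i\zeta\cdot(x-z)}d\zeta$ on $\mathbb R^d$ is of *Matérn type* if $S$ lies between two positive multiples of $(1+|\zeta|^2)^{-\nu-d/2}$ for some $\nu>0$. Its RKHS is the Sobolev space of order $\nu+d/2$, and $\|F\|_k^2=\int|\hat F|^2/S$. This covers Matérn kernels with arbitrary variance and lengthscales.

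### 2.3 Regularity Assumptions

In a GP model, define $\Psi(x,t)=\mathbb E[h(x,Y_x)\mid f(x)=t]$, so that $Q=\int\Psi(x,f(x))\rho(dx)$.

**Assumption 1.** The model is one of those in §2.1. The space $\mathcal X$ is compact metric and $f$ has continuous paths. The kernel is universal, meaning that $\mathcal H_k$ is dense in $C(\mathcal X)$. For some $B>0$, $|h(x,y)|\le Be^{B|y|}$.

The next assumption is needed only when $h$ is nonlinear in $y$.

**Assumption 2.** The model is regression on $\mathcal X=[0,1]^d$ with a kernel of Matérn type. The measure $\rho$ has a positive Lebesgue density, and $\Psi(\cdot,t)$ is continuous for each $t$.

### 2.4 Efficiency Constants

Define
$$D(x)=\partial_t\Psi(x,f(x)),\qquad w(x)=\frac{|D(x)|}{\sqrt{I(f(x))}}.$$
Our asymptotic results are expressed through
$$C_{\rm seq}=\mathbb E\Big[\Big(\int w\,d\rho\Big)^2\Big],\qquad C_{\rm fix}=\Big(\int\sqrt{\mathbb E\,w(x)^2}\,\rho(dx)\Big)^2 .$$
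Minkowski's inequality gives $C_{\rm seq}\le C_{\rm fix}$.

Under Assumption 1, differentiating the likelihood shows that $\Psi(x,\cdot)$ is real analytic, with
$$|\partial_t^j\Psi(x,t)|\le B_je^{B|t|} \tag{3}$$
for constants $B_j$. By Fernique's theorem, $|D|$, $w$ and $1/I(f)$ are bounded uniformly in $x$ by a random variable with all moments finite. In particular, both constants are finite.

## 3 Variance Inequalities

A greedy rule can stall if no single observation is informative while the uncertainty is still large. This section gives the inequalities that exclude such behavior.

### 3.1 An Inequality for General Models

**Proposition 1.** *For every model and algorithm, almost surely,*
$$v_n=\int\operatorname{Cov}_n\big(\mathbb E_n[Q\mid Y_x],\,h(x,Y_x)\big)\rho(dx)\le\int s_n(x)\sqrt{G_n(x)}\,\rho(dx).$$

The reason is that one observation at a random location gives an unbiased estimate of $Q$. The covariance of that estimate with $Q$ is therefore all of $v_n$. Appendix A contains the proof.

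### 3.2 An Inequality for Matérn Posteriors

**Proposition 2.** *Let $k$ be of Matérn type, and let $\psi:\mathbb R^d\to[0,1]$ be smooth with support in $[0,1]^d$. There is a function $\beta_\psi$, depending only on $k$ and $\psi$, with $\beta_\psi(\varepsilon)\to0$ as $\varepsilon\downarrow0$ and the following property. For every $n$ and every design such that $\sigma_n\le\varepsilon$ on the support of $\psi$,*
$$\big(\psi(x)\psi(z)k_n(x,z)\big)^2\ \preceq\ \beta_\psi(\varepsilon)\,k_n(x,z).$$

The proof, in Appendix B, treats the two terms of (2) separately. It bounds the first through the spectral density and the second through a matrix inequality at the design points.

### 3.3 Comparison with Linearization

The usual way to handle a nonlinear target is to linearize it and bound the remaining variance by a multiple of $\sup_x\sigma_n^4(x)$. That bound cannot be $o(1/n)$ when $\nu\le d/2$, since $\sup_x\sigma_n^2(x)$ is at least of order $n^{-2\nu/(2\nu+d)}$. For larger $\nu$, it still needs a rate at which the design fills the domain.

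Proposition 2 instead lets us compare the nonlinear part of the variance with the linear part. It requires only that $\sigma_n\to0$, at any speed.

## 4 Greedy Variance Reduction and Bayes Risk

### 4.1 Greedy Variance Reduction Algorithm

> **Algorithm 1: Greedy Variance Reduction (GVR)**
>
> 1. **Input:** the prior, the likelihood, $\rho$ and $h$.
> 2. **For** $n=0,\dots,N-1$: choose $x_{n+1}\in\arg\max_xG_n(x)$, observe $y_{n+1}$, and update the posterior.
> 3. **Return** $\mathbb E_NQ$.

We assume that the maximum $G_n^*$ is attained and that ties are broken by a measurable deterministic rule. Exact maximization is not essential. If the chosen gain is at least $(1-\varepsilon_n)\sup_xG_n(x)$ for a deterministic sequence $\varepsilon_n\to0$ in $[0,1)$, the bounds on $\Gamma_n$ below are divided by $1-\varepsilon_n$, and Theorem 3 is unchanged.

### 4.2 Risk Analysis

Let $X\sim\rho$ be independent of $\theta$, and let $V=\mathbb E\operatorname{Var}(h(X,Y_X)\mid\theta)$. The Monte Carlo average of $N$ observations has Bayes risk $V/N$.

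**Theorem 1.** *For every prior, every likelihood and every $N\ge1$,*
$$R_N^{\rm GVR}\le\frac1N\min\Big\{V,\ \Big(\int s_0\,d\rho\Big)^2\Big\}.$$

The proof, in Appendix C, tracks the ratio $\Gamma_n=v_n^2/G_n^*$. This ratio plays the role of the information ratio of Russo and Van Roy (2016), and it leads to the familiar Frank–Wolfe recursion.

**Remark 1.** With exact evaluations and $h(x,y)=\mathbf 1\{y>0\}$, the target is the excursion volume $\rho(f>0)$. Theorem 1 then gives $R_N^{\rm GVR}\le1/(4N)$. Conversely, let $\rho$ be uniform on $2N$ points carrying independent standard normal values. Any algorithm leaves at least $N$ of them unobserved, so $R_N^{\rm seq}\ge1/(16N)$.

The next theorem gives lower bounds for each fixed GP prior.

**Theorem 2.** *Under Assumption 1,*
$$\liminf_{N\to\infty}NR_N^{\rm seq}\ge C_{\rm seq},\qquad \liminf_{N\to\infty}NR_N^{\rm fix}\ge C_{\rm fix}.$$

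Appendix D proves this by a van Trees argument with a parameter-dependent direction, following Gill and Levit (1995).

### 4.3 Optimal Bayes Risk with GP Priors

**Theorem 3.** *Suppose that Assumption 1 holds, together with one of the following conditions:*

*(a) $h(x,y)$ is affine in $y$, as is always the case in classification;*

*(b) Assumption 2 holds.*

*Then*
$$\lim_{N\to\infty}NR_N^{\rm GVR}=\lim_{N\to\infty}NR_N^{\rm seq}=C_{\rm seq}.$$

The proof is in Appendix E. It first shows that the rate of Theorem 1 is impossible unless GVR eventually learns $f$ wherever $Q$ depends on it. Proposition 1 then gives (a). For (b), Proposition 2 shows that the nonlinear part of $v_n$ is negligible.

**Corollary 1.** *For the targets in Table 1, under the conditions of Theorem 3, $NR_N^{\rm GVR}\to\mathbb E[(\int w\,d\rho)^2]$. For the normalizing constant under a centered prior with $k(x,x)=k_0$,*
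$$\liminf_{N\to\infty}\frac{R_N^{\rm fix}}{R_N^{\rm GVR}}\ge\frac{e^{k_0}}{\iint e^{k(x,z)}\rho(dx)\rho(dz)}>1 .$$
*The middle expression tends to $e^{k_0}$ as the lengthscale tends to zero.*

**Table 1.** Weights in the optimal constant. Here $\varphi$ is the standard normal density.

| Target | Model | $h(x,y)$ | $w$ |
|---|---|---|---|
| Class proportion | Classification | $y$ | $\sqrt{p(f)(1-p(f))}$ |
| Error rate of a classifier $g$ | Classification | $\mathbf 1\{y\ne g(x)\}$ | $\sqrt{p(f)(1-p(f))}$ |
| Squared error of a continuous $g$ | Regression | $(y-g(x))^2$ | $2\lambda\lvert f-g\rvert$ |
| Probability that the output exceeds $a$ | Regression | $\mathbf 1\{y>a\}$ | $\varphi((f-a)/\lambda)$ |
| Normalizing constant $\int e^fd\rho$ | Regression | $e^{y-\lambda^2/2}$ | $\lambda e^f$ |

**Remark 2.** The convergence in Theorem 3 is not uniform over targets. For each $N$, Appendix F gives a two-point regression problem with
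$$R_N^{\rm GVR}\ge\frac1{9\log(N+1)}\qquad\text{and}\qquad R_N^{\rm fix}\le\frac4N .$$
The example uses the non-concavity of the value of information (Frazier and Powell, 2010).

## 5 Discussion

For averages of observable quantities, looking one step ahead is never worse than Monte Carlo. In the GP models of Theorem 3, longer lookahead cannot improve even the leading constant, while giving up adaptivity can cost an arbitrarily large factor.

The guarantees are Bayesian and assume exact posterior computation. For regression with a nonlinear $h$ and a kernel that is not of Matérn type, such as the squared exponential kernel, we obtain the optimal order $1/N$ but not the constant. With exact evaluations, Theorem 1 is sharp over all priors, but particular priors allow faster rates.

The form (1) is also essential to our argument. It includes the probability that a noisy output exceeds a threshold. It does not include the excursion volume of the latent function under Gaussian noise, for which one observation gives no unbiased estimate. We do not determine the rate of GVR for that target.

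## A Proof of Proposition 1

By (1) and Fubini's theorem,
$$v_n=\int\operatorname{Cov}_n\big(Q,\mathbb E[h(x,Y_x)\mid\theta]\big)\rho(dx).$$
Since $Q$ is a function of $\theta$ and $Y_x$ is fresh, the integrand equals $\operatorname{Cov}_n(Q,h(x,Y_x))$. Conditioning on $Y_x$ replaces $Q$ by $\mathbb E_n[Q\mid Y_x]$, which gives the identity. The inequality follows from Cauchy–Schwarz. ∎

## B Proof of Proposition 2

All kernels in this proof are on $\mathbb R^d$. Put $\kappa(x,z)=\psi(x)\psi(z)k_n(x,z)$, so that $\kappa(x,x)\le\varepsilon^2\psi(x)^2$. By inclusion, it suffices to bound both terms of (2) for $F$ in the unit ball of $\mathcal H_{\kappa^2}$.

**The prior term.** Multiplication by $\psi$ is bounded on the Sobolev space $\mathcal H_k$. Equivalently, $\psi(x)\psi(z)k(x,z)\preceq c_\psi k(x,z)$ for some constant $c_\psi$. Since $k_n\preceq k$, we have $\kappa\preceq c_\psi k$.

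Thus every $g$ in the unit ball of $\mathcal H_\kappa$ satisfies $\|g\|_k^2\le c_\psi$. It also satisfies $g(x)^2\le\kappa(x,x)$, so $\|g\|_{L^2}^2\le\varepsilon^2$.

Let $\tilde k$ be the stationary kernel with spectral density $S_\varepsilon=\min(S,\varepsilon^2)$. Because $1/S_\varepsilon\le1/S+\varepsilon^{-2}$, Plancherel's identity gives $\|g\|_{\tilde k}^2\le c_\psi+1$. Hence $\kappa\preceq(c_\psi+1)\tilde k$. Applying the product property twice,
$$\kappa^2\preceq(c_\psi+1)^2\,\tilde k^2 .$$

The spectral density of $\tilde k^2$ is $S_\varepsilon*S_\varepsilon$. Since $k$ is of Matérn type, there is $c_S$ such that $S(\eta)\le c_SS(\zeta)$ whenever $|\eta|\ge|\zeta|/2$. One of $\eta$ and $\zeta-\eta$ always has norm at least $|\zeta|/2$. Therefore
$$\int S_\varepsilon(\eta)S_\varepsilon(\zeta-\eta)\,d\eta\le2c_S\,S(\zeta)\int S_\varepsilon .$$
It follows that $\kappa^2\preceq b(\varepsilon)k$, where $b(\varepsilon)=2c_S(c_\psi+1)^2\int S_\varepsilon$. So $\|F\|_k^2\le b(\varepsilon)$, and $b(\varepsilon)\to0$ by dominated convergence.

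**The noise term.** At the design points,
$$[k_n(x_i,x_j)]_{i,j}=\lambda^2K_n(K_n+\lambda^2\mathrm{Id})^{-1}\preceq\lambda^2\mathrm{Id}.$$
Since $0\le\psi\le1$, the matrix $M=[\kappa(x_i,x_j)]_{i,j}$ also satisfies $M\preceq\lambda^2\mathrm{Id}$. Taking entrywise products with $M$ gives
$$M\circ M\preceq\lambda^2\,\mathrm{Id}\circ M\preceq\lambda^2\varepsilon^2\,\mathrm{Id}.$$
The supremum of $\sum_iF(x_i)^2$ over the unit ball of $\mathcal H_{\kappa^2}$ is the largest eigenvalue of the Gram matrix $M\circ M$. Hence $\lambda^{-2}\sum_iF(x_i)^2\le\varepsilon^2$.

The proposition holds with $\beta_\psi(\varepsilon)=b(\varepsilon)+\varepsilon^2$. ∎

## C Proof of Theorem 1

Write $R_n=R_n^{\rm GVR}$. If $G_n^*=0$, Proposition 1 gives $v_n=0$, and we set $\Gamma_n=0$. In all cases,
$$v_n=\sqrt{\Gamma_nG_n^*},\qquad \Gamma_n\le\Big(\int s_n\,d\rho\Big)^2. \tag{4}$$
The law of total variance gives $\mathbb E\,G_n^*=R_n-R_{n+1}$. By Cauchy–Schwarz,
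$$R_n^2\le(R_n-R_{n+1})\,\mathbb E\,\Gamma_n. \tag{5}$$
We may assume $R_N>0$. Since $R_{n+1}\le R_n$, inequality (5) gives $1/R_{n+1}-1/R_n\ge1/\mathbb E\Gamma_n$ for $n<N$. Summing, and comparing harmonic and arithmetic means,
$$NR_N\le\frac1N\sum_{n<N}\mathbb E\,\Gamma_n. \tag{6}$$

The law of total variance also gives $\mathbb E\,s_n^2(x)\le s_0^2(x)$. So (4) and Minkowski's inequality imply $\mathbb E\Gamma_n\le(\int s_0\,d\rho)^2$. With (6), this proves one of the two bounds.

For the other, note that
$$\Gamma_n\le\int s_n^2\,d\rho\le\operatorname{Var}_n\big(h(X,Y_X)\big)=\math\mathbb E_n\operatorname{Var}\big(h(X,Y_X)\mid\theta\big)+v_n .$$
Hence $\mathbb E\Gamma_n\le V+R_n$, and (5) yields $R_{n+1}\le VR_n/(V+R_n)$. Equivalently, $1/R_{n+1}\ge1/R_n+1/V$. Summing gives $R_N\le V/N$. ∎

## D Proof of Theorem 2

Let $(e_j)$ be an orthonormal basis of $\mathcal H_k$. We use the standard expansion $f=\mu_0+\sum_j\xi_je_j$, where $\mu_0$ is the prior mean and the $\xi_j$ are independent standard normal variables. It converges uniformly almost surely.

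Let $\mathcal U$ be the space of random continuous functions $u$ that are measurable with respect to $f$ and have finite norm $(\mathbb E\|u\|_\infty^2)^{1/2}$. Call $u$ *simple* if
$$u=\sum_{j\le J}\alpha_j(\xi_1,\dots,\xi_J)\,e_j,\qquad \alpha_j\in C_c^\infty(\mathbb R^J).$$
By universality, the $e_j$ span a dense subspace of $C(\mathcal X)$. Simple functions are therefore dense in $\mathcal U$. They are also dense in the space $L^2(\mathbb P\otimes\rho)$ of square-integrable functions of $(f,x)$.

Write $\ell(y\mid t)$ for the likelihood, and let $\dot\ell_i$ be $\partial_t\log\ell(y_i\mid t)$ evaluated at $t=f(x_i)$. For simple $u$, define
$$\delta_u=\sum_{j\le J}(\xi_j\alpha_j-\partial_j\alpha_j),\qquad M_N=\sum_{i\le N}u(x_i)\dot\ell_i .$$
The variable $\delta_u$ is bounded and does not depend on $N$ or the algorithm. Given $f$, the sequence $M_N$ is a martingale whose increments have conditional variances $u(x_i)^2I(f(x_i))$. Below, $\|\cdot\|_2$ is the norm of $L^2(\mathbb P)$.

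**Lemma 1.** *For every algorithm $\mathcal A$, every simple $u$ and every event $A\in\mathcal F_N$,*
$$\mathbb E\Big[\mathbf 1_A\int Du\,d\rho\Big]\le\sqrt{R_N^{\mathcal A}}\,\big(\|\delta_u\|_2+\|\mathbf 1_AM_N\|_2\big).$$

*Proof.* Condition on the seed and on $(\xi_j)_{j>J}$. The joint density of $\xi_1,\dots,\xi_J,y_1,\dots,y_N$ is
$$q=\prod_{j\le J}\varphi(\xi_j)\prod_{i\le N}\ell(y_i\mid f(x_i)).$$
Once the $y_i$ are fixed, so are the design, $\mathbf 1_A$ and $\mathbb E_NQ$. Differentiating in $\xi_j$ gives
$$\sum_j\alpha_j\partial_jQ=\int Du\,d\rho,\qquad \sum_j\partial_j(\alpha_jq)=-(\delta_u-M_N)\,q .$$
The $\alpha_j$ have compact support, so integration by parts yields
$$\mathbb E\Big[\mathbf 1_A\int Du\,d\rho\Big]=\mathbb E\big[\mathbf 1_A(Q-\mathbb E_NQ)(\delta_u-M_N)\big].$$
Cauchy–Schwarz and the triangle inequality finish the proof. ∎

**Sequential algorithms.** Let $\Lambda=\liminf(NR_N^{\rm seq})^{1/2}$, which we may assume finite. Apply Lemma 1 to the sure event and use $\mathbb EM_N^2\le N\,\mathbb E\sup_xu(x)^2I(f(x))$. Taking the infimum over algorithms and then the lower limit in $N$ gives
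$$\mathbb E\int Du\,d\rho\le\Lambda\Big(\mathbb E\sup_xu(x)^2I(f(x))\Big)^{1/2}. \tag{7}$$
Since $I$ is bounded, both sides are continuous on $\mathcal U$. So (7) holds for every $u\in\mathcal U$.

Put $W=\int w\,d\rho$ and take $u=W\chi/\sqrt{I(f)}$, where $\chi\in\mathcal U$ and $|\chi|\le1$. The right side of (7) is at most $\Lambda\sqrt{C_{\rm seq}}$. By density and truncation, we can let $\chi\to\operatorname{sign}(D)$ in $L^2(\mathbb P\otimes\rho)$. The left side then tends to $\mathbb EW^2=C_{\rm seq}$. Hence $\Lambda^2\ge C_{\rm seq}$.

**Non-sequential designs.** The design is now independent of $f$. With $\Lambda'=\liminf(NR_N^{\rm fix})^{1/2}$, the same argument gives
$$\mathbb E\int Du\,d\rho\le\Lambda'\sup_x\Big(\mathbb E\,u(x)^2I(f(x))\Big)^{1/2}.$$
Take $u=\chi/\sqrt{I(f)}$, where $\chi\in\mathcal U$ is bounded and $\sup_x\|\chi(x)\|_2\le1$. The right side is at most $\Lambda'$.

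Such functions approximate $\chi^*(x)=\operatorname{sign}(D(x))\,w(x)/\|w(x)\|_2$ in $L^2(\mathbb P\otimes\rho)$, with the convention $0/0=0$. Indeed, take a simple approximant $\chi$ and divide it by $\max(1,\|\chi(x)\|_2)$. At each $x$, this is the projection onto the unit ball of $L^2(\mathbb P)$, so it does not increase the distance to $\chi^*$.

In the limit, the left side equals $\int\|w(x)\|_2\,\rho(dx)=\sqrt{C_{\rm fix}}$. ∎

## E Proof of Theorem 3

By Theorem 2 and (6), it suffices to show that
$$\limsup_{n\to\infty}\mathbb E\,\Gamma_n\le C_{\rm seq}. \tag{8}$$

Let $\mathcal X_1$ be the set of $x$ for which $\Psi(x,\cdot)$ is not constant. Let $\mathcal X_*$ be the support of the restriction of $\rho$ to $\mathcal X_1$.

For $x\in\mathcal X_1$, the analytic function $\partial_t\Psi(x,\cdot)$ has at most countably many zeros. Universality implies $k(x,x)>0$, so $D(x)\ne0$ almost surely. By Fubini's theorem,
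$$\text{almost surely, } D\ne0\ \ \rho\text{-almost everywhere on }\mathcal X_1. \tag{9}$$

### E.1 Exploration

**Lemma 2.** *Under Assumption 1 and GVR, $f(x)$ is $\mathcal F_\infty$-measurable, up to null sets, for every $x\in\mathcal X_*$.*

*Proof.* Let $U$ be an open ball centered at $x$, and fix $m\in\mathbb N$. Let $A_N$ be the event that at most $m$ of $x_1,\dots,x_N$ lie in $U$, and put $A=\bigcap_NA_N$. We first show that $\mathbb P(A)=0$.

On $A_N$, we have $M_N=\sum_{i\le N}\mathbf 1_{A_i}u(x_i)\dot\ell_i$. Each $A_i$ is determined before $y_i$ is observed. With $\bar I=\sup_tI(t)$, orthogonality of martingale increments gives
$$\|\mathbf 1_{A_N}M_N\|_2^2\le\bar I\Big(m\,\mathbb E\|u\|_\infty^2+N\,\mathbb E\sup_{z\notin U}u(z)^2\Big),$$
where an empty supremum is zero. Insert this and $R_N^{\rm GVR}\le V/N$ into Lemma 1, and let $N\to\infty$. We obtain
$$\mathbb E\Big[\mathbf 1_A\int Du\,d\rho\Big]\le\Big(V\bar I\;\mathbb E\sup_{z\notin U}u(z)^2\Big)^{1/2}.$$
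By continuity, this holds for every $u\in\mathcal U$.

Choose a continuous $\chi$ that is positive on $U$ and zero elsewhere. For $u=\chi u'$ with $u'\in\mathcal U$, the right side vanishes. Letting $u'\to D$ in $L^2(\mathbb P\otimes\rho)$ gives $\mathbb E[\mathbf 1_A\int\chi D^2d\rho]=0$. The integral is positive almost surely, by (9) and $\rho(U\cap\mathcal X_1)>0$. Thus $\mathbb P(A)=0$.

Consequently, every ball around $x$ is sampled infinitely often, almost surely. Put $T_0=0$, and let $T_j$ be the first index after $T_{j-1}$ whose design point is within $1/j$ of $x$. Given $f$, the observations $y_{T_j}$ minus their conditional means are martingale differences with bounded variance. By the martingale strong law and continuity of $f$, the averages of $y_{T_j}$ converge to $f(x)$ in regression and to $p(f(x))$ in classification. Either limit determines $f(x)$. ∎

### E.2 Proof under Condition (a)

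Write $h(x,y)=b(x)+c(x)y$, so that $\mathcal X_1=\{c\ne0\}$. For $x\in\mathcal X_*$, Lemma 2 and martingale convergence give
$$s_n^2(x)=c(x)^2\operatorname{Var}_n(Y_x)\longrightarrow c(x)^2\operatorname{Var}(Y_x\mid f)=w(x)^2$$
almost surely. The limit equals $c(x)^2\lambda^2$ in regression and $c(x)^2I(f(x))$ in classification. Outside $\mathcal X_1$, both $s_n$ and $w$ vanish.

The functions $s_n$ are bounded by a deterministic constant in both models. So (4) and bounded convergence imply (8). ∎

### E.3 Proof under Condition (b)

**Step 1: separating the linear part.** Condition on $\mathcal F_n$. Put $\tau_n^2=\sigma_n^2+\lambda^2$ and $Z_x=(Y_x-\mu_n(x))/\tau_n(x)$. In orthonormal Hermite polynomials,
$$h(x,Y_x)=\sum_{j\ge0}c_j(x)H_j(Z_x),\qquad s_n^2(x)=\sum_{j\ge1}c_j(x)^2 .$$
Differentiating the Gaussian density in its mean gives
$$c_j(x)=\frac{\tau_n(x)^j}{\sqrt{j!}}\,\mathbb E_n\,\partial_t^j\Psi(x,f(x)).$$
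In particular, $c_1=\tau_nD_n$, where $D_n=\mathbb E_nD$, and $s_n=0$ outside $\mathcal X_1$.

Fresh observations at $x$ and $z$, taken with independent noises even when $x=z$, have correlation
$$r(x,z)=\frac{k_n(x,z)}{\tau_n(x)\tau_n(z)}.$$
For jointly Gaussian standard variables $Z,Z'$ with correlation $r$, Mehler's formula states that $\mathbb E[H_j(Z)\mid Z']=r^jH_j(Z')$. Hence
$$\mathbb E_n[Q\mid Y_z]=\sum_{j\ge0}b_j(z)H_j(Z_z),\qquad b_j(z)=\int c_j(x)r(x,z)^j\rho(dx),$$
and $G_n(z)=\sum_{j\ge1}b_j(z)^2$.

The identity in Proposition 1 now reads $v_n=\int\sum_{j\ge1}b_jc_j\,d\rho$. Its first term is
$$L_n=\iint D_n(x)D_n(z)k_n(x,z)\rho(dx)\rho(dz)\le\sqrt{G_n^*}\int\tau_n|D_n|\,d\rho, \tag{10}$$
where we used $|b_1|\le\sqrt{G_n^*}$.

The remainder $v_n-L_n$ is the double integral of the positive semidefinite kernel
$$T(x,z)=\sum_{j\ge2}c_j(x)c_j(z)r(x,z)^j .$$
Since $|r|\le1$ and $\tau_n\ge\lambda$, Cauchy–Schwarz gives
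$$|T(x,z)|\le\lambda^{-4}k_n(x,z)^2s_n(x)s_n(z), \tag{11}$$
$$\Big|\int T(x,z)\rho(dx)\Big|=\Big|\sum_{j\ge2}b_j(z)c_j(z)\Big|\le\sqrt{G_n^*}\,s_n(z). \tag{12}$$

Write $T[E,E']$ for the integral of $T$ over $E\times E'$ against $\rho\otimes\rho$. For any measurable $E\subseteq\mathcal X$,
$$T[\mathcal X,\mathcal X]=T[E,E]+2T[\mathcal X,E^c]-T[E^c,E^c].$$
Since $T[E^c,E^c]\ge0$, inequality (12) yields
$$v_n\le L_n+T[E,E]+2\sqrt{G_n^*}\int_{E^c}s_n\,d\rho. \tag{13}$$
For a given history, (13) holds for all $E$ simultaneously. We may therefore choose $E$ depending on $f$.

**Step 2: convergence of the posterior.** We use Proposition 2.9 of Bect et al. (2019). It states that, for a GP with continuous paths on a compact metric space, Gaussian noise and any sequential design, the posterior mean and kernel converge uniformly, almost surely, to the conditional mean and kernel given $\mathcal F_\infty$.

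Under Assumption 2, $\mathcal X_1$ is relatively open, so $\mathcal X_1\subseteq\mathcal X_*$. Apply Lemma 2 on a countable dense subset of $\mathcal X_1$ and use continuity. Almost surely, the $\mu_n$ are uniformly bounded, and
$$\mu_n\to f,\qquad\sigma_n\to0\qquad\text{uniformly on }\mathcal X_1 .$$
Fix an outcome for which these statements and (9) hold.

The growth bound on $h$ gives $\bar s=\sup_{n,x}s_n(x)<\infty$. Moreover,
$$D_n(x)=\int\partial_t\Psi\big(x,\mu_n(x)+\sigma_n(x)z\big)\varphi(z)\,dz .$$
So (3) with $j=2$ shows that $D_n\to D$ uniformly on $\mathcal X_1$. Both functions vanish elsewhere.

The same bound shows that $\partial_t\Psi$ is a locally uniform limit of difference quotients of $\Psi$. These are jointly continuous, because $\Psi$ is continuous in $x$ and locally Lipschitz in $t$, uniformly in $x$. Hence $D$ is continuous.

**Step 3: removing the nonlinear part.** The set $O=\{x\in(0,1)^d:D(x)\ne0\}$ is open and contained in $\mathcal X_1$. By (9), $\rho(\mathcal X_1\setminus O)=0$.

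Fix $\eta>0$. Choose closed balls $U_1,\dots,U_m$ whose concentric doubles $2U_l$ lie in $O$ and whose union $E$ satisfies $\rho(\mathcal X_1\setminus E)\le\eta$. On each $2U_l$, the function $D$ has constant sign and is bounded away from zero. So there is $a>0$ such that, for all large $n$ and each $l$, the function $D_n$ has constant sign and $|D_n|\ge a$ on $2U_l$.

Take smooth functions $\psi_l$ with $\mathbf 1_{U_l}\le\psi_l\le\mathbf 1_{2U_l}$. For large $n$,
$$
\begin{aligned}
a^2\iint_{U_l\times U_l}k_n^2\,d\rho\,d\rho
&\le\iint\big(\psi_l(x)\psi_l(z)k_n(x,z)\big)^2D_n(x)D_n(z)\rho(dx)\rho(dz)\\
&\le\beta_{\psi_l}\Big(\sup_{2U_l}\sigma_n\Big)\,L_n\ =\ o(1)\,L_n .
\end{aligned}
$$
The first inequality holds because its right integrand is nonnegative. The second is Proposition 2, integrated in both variables against the signed measure $D_n\rho$.

Partition $E$ into measurable sets $E_l\subseteq U_l$. Positive semidefiniteness and (11) give
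$$T[E,E]\le m\sum_lT[E_l,E_l]\le\frac{m\bar s^2}{\lambda^4}\sum_l\iint_{U_l\times U_l}k_n^2\,d\rho\,d\rho=o(1)\,L_n .$$
Combining this with (10) and (13),
$$\sqrt{\Gamma_n}\le(1+o(1))\int\tau_n|D_n|\,d\rho+2\eta\bar s .$$
Let $n\to\infty$ and then $\eta\to0$. Since $w=\lambda|D|$, we conclude that, almost surely,
$$\limsup_{n\to\infty}\Gamma_n\le\Big(\int w\,d\rho\Big)^2. \tag{14}$$

**Step 4: taking expectations.** Let $\Xi=\int\mathbb E[h(x,Y_x)^2\mid f]\rho(dx)$, which is integrable. By (4), $0\le\Gamma_n\le\mathbb E_n\Xi$, so the sequence $\Gamma_n$ is uniformly integrable. By (14), the positive part of $\Gamma_n-(\int w\,d\rho)^2$ tends to zero almost surely, and hence in $L^1$. This proves (8). ∎

## F Proof of Corollary 1 and Remark 2

**Corollary 1.** In both classification rows, $|\partial_t\Psi|=I(t)$. In the regression rows, $\Psi(x,t)$ equals $(t-g(x))^2+\lambda^2$, $\Phi((t-a)/\lambda)$ and $e^t$, respectively, where $\Phi$ is the standard normal distribution function. This gives the table, and Theorem 3 gives the limit.

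For the normalizing constant, $\mathbb E\,e^{f(x)+f(z)}=e^{k_0+k(x,z)}$. Therefore
$$C_{\rm seq}=\lambda^2e^{k_0}\iint e^{k}\,d\rho\,d\rho,\qquad C_{\rm fix}=\lambda^2e^{2k_0}.$$
Theorems 2 and 3 give the bound on the ratio. It exceeds one because $k(x,z)<k_0$ for $x\ne z$. As the lengthscale tends to zero, $k(x,z)\to0$ off the diagonal, and bounded convergence gives the last claim. ∎

**Remark 2.** Let $\rho$ be uniform on $\{1,2\}$, let $f(1)$ and $f(2)$ be independent standard normal variables, and let $\lambda=1$. Put $\omega=2\sqrt{\log(N+1)}$ and
$$h(1,y)=2y,\qquad h(2,y)=\frac{2e^{\omega^2/2}}{\omega}\sin(\omega y).$$
Then $Q=f(1)+\omega^{-1}\sin(\omega f(2))$.

After $n<N$ observations at the first point, the gain there is $1/((n+1)(n+2))$, which exceeds $(N+1)^{-2}$. A first observation $y$ at the second point gives the second summand of $Q$ the posterior mean $\omega^{-1}e^{-\omega^2/4}\sin(\omega y/2)$. Its gain is thus at most $\omega^{-2}(N+1)^{-2}<(N+1)^{-2}$.

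So GVR does not observe the second point in its first $N$ steps, and
$$R_N^{\rm GVR}\ge\frac{1-e^{-2\omega^2}}{2\omega^2}\ge\frac1{9\log(N+1)} .$$
Both summands of $Q$ are $1$-Lipschitz. Splitting the budget evenly therefore gives risk at most $2/(1+\lfloor N/2\rfloor)\le4/N$. ∎
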